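# When Can the Inherent Greedy Error Be Removed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The performance bound of direct policy iteration contains a term that no amount of data reduces: the inherent greedy error of the policy space. For policies that are constant on the cells of a partition, this term is known to vanish under refinement in Lipschitz MDPs, and to persist in one non-Lipschitz MDP along one sequence of grids. We ask whether it can always be removed by choosing the partitions well. It cannot. In a three-action MDP for turning a rigid body, every sufficiently fine measurable partition has error above a positive constant. On the other hand, suitable partitions exist, without any continuity assumption, whenever the singular part of the transitions is carried by an amenable group. For piecewise affine dynamics with nonsingular integer matrices we obtain an exact criterion: the error can be removed for all rewards if and only if stopping the system on a set of arbitrarily small measure makes every reachable set finite. For reversible affine systems on a torus, this holds exactly when the matrices generate a virtually solvable group.

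**Keywords:** reinforcement learning, classification-based policy iteration, inherent greedy error, state aggregation, amenability.

## 1. Introduction

Classification-based policy iteration (Lagoudakis and Parr, 2003; Fern et al., 2006) estimates action values by rollouts and trains a classifier to imitate the greedy policy. Lazaric, Ghavamzadeh and Munos (2016), henceforth LGM, gave a finite-sample analysis of a cost-sensitive version called *direct policy iteration* (DPI). The approximation term in their bound is the *inherent greedy error*, which measures how far the policy space is from being closed under policy improvement. Enlarging the space need not reduce this error, since each new policy brings a new greedy policy to approximate.

LGM studied this effect for *universal families*, that is, policy spaces induced by partitions with shrinking cells. They proved that the error vanishes along every such family when the reward is Lipschitz and the transitions are Lipschitz in total variation. They also gave an MDP on $[0,1]$ in which it stays positive along uniform grids with an odd number of cells. In that MDP, however, the state is shifted by $1/2$, and grids with an even number of cells have error zero. This leaves a natural question: *does every MDP have some universal family along which the inherent greedy error vanishes?* The cells may be arbitrary Borel sets, chosen with full knowledge of the dynamics.

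We obtain three main results. **1)** The answer is negative, even when the actions are rotations and the reward does not depend on the state (Theorem 7). **2)** The answer is positive for *amenable* dynamics, a class that contains all Lipschitz MDPs, all MDPs with transition densities, and many discontinuous deterministic systems (Theorem 12). **3)** For integer piecewise affine dynamics we give a necessary and sufficient condition (Theorem 15), which becomes algebraic for reversible systems on a torus (Corollary 16). We also show that removing the error can take exponentially many cells in dimension one (Proposition 14).

Closure under policy improvement, now often called *policy completeness*, remains a standard assumption. Later work compares algorithms in terms of their greedy errors (Scherrer, 2014), replaces closure by weaker conditions (Sherman et al., 2025), or proves lower bounds in its absence (Krishnamurthy et al., 2025). These papers take the policy space as given. For a fixed partition, Chen and Jiang (2019) showed that exact Bellman completeness is equivalent to bisimulation (Givan et al., 2003). Our Lemmas 3 and 4 are an asymptotic counterpart for policies. Quantization results under weak continuity (Kara et al., 2023) produce near-optimal policies but do not give closure. To our knowledge, the existence of fine partitions with small inherent greedy error has not been characterized.

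The closest mathematical work is in ergodic theory. Hjorth (2005), Kechris (2007), and Epstein and Tsankov (2010) studied obstructions to *modularity*, which asks for partitions whose cells are permuted exactly by a group. Here cells need only be mapped approximately *into* cells, so the direction of time matters. Our positive result uses the principle that amenable orbits can be cut into finite pieces (Ornstein and Weiss, 1980; Connes et al., 1981), implemented by correlated rounding (Kleinberg and Tardos, 2002). Our counterexample combines the spectral gap theorem of Bourgain and Gamburd (2008) with a right-translation argument adapted from Ioana (2013).

Section 2 fixes the notation, and Section 3 reduces the question to a property of the dynamics. Section 4 gives the counterexample. Section 5 treats amenable dynamics and the consistency of DPI, Section 6 proves the exact criteria, and Section 7 concludes.

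## 2. Preliminaries

An MDP consists of a compact metric state space $\mathcal X$, a finite action set $\mathcal A$, a transition kernel $p$, a bounded reward $r$, and a discount factor $\gamma\in(0,1)$. All sets and maps are Borel. We write $(P_af)(x)=\int f(y)\,p(dy|x,a)$, and $V^\pi,Q^\pi$ for the value functions of a policy $\pi$. The dynamics are *deterministic* if $p(\cdot|x,a)=\delta_{T_ax}$ for some maps $T_a$. We fix a sampling distribution $\rho$ and call a map $T$ *nonsingular* if $\rho\circ T^{-1}\ll\rho$.

Partitions are always finite. The cell of $\mathcal P$ containing $x$ is $\mathcal P(x)$, the *mesh* is the largest diameter of a cell, and $\Pi_{\mathcal P}$ is the set of deterministic policies that are constant on cells. With $\ell_\pi(x,a)=\max_bQ^\pi(x,b)-Q^\pi(x,a)$, the inherent greedy error is
$$d(\mathcal P)=\max_{\pi\in\Pi_{\mathcal P}}\ \min_{\pi'\in\Pi_{\mathcal P}}\int\ell_\pi\big(x,\pi'(x)\big)\,\rho(dx).$$

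**Definition 1** *A sequence of partitions $(\mathcal P_n)$ is a* universal family *if its mesh tends to zero. It is* adapted *to $(p,\rho,\gamma)$ if, in addition, $d(\mathcal P_n)\to0$ for every bounded reward.*

The restriction to partitions is that of LGM, and some restriction is needed. For a single MDP, any finite policy space can be made almost closed by adding the iterates of exact policy iteration, but this amounts to solving the MDP.

A countable group $\Gamma$ is *amenable* if it has nonempty finite subsets $F_j$ with $|F_jg\triangle F_j|/|F_j|\to0$ for all $g\in\Gamma$. Equivalently, it has probability measures $\xi_j$ with $\|\xi_jg-\xi_j\|_{\rm TV}\to0$ for all $g$ in a generating set. Quotients of amenable groups are amenable. A group is *virtually solvable* if it has a solvable subgroup of finite index. Such groups are amenable, and for finitely generated matrix groups the converse holds (Tits, 1972).

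## 3. The Defect of a Partition

Given $\mathcal P$, draw $X\sim\rho$ and then $Y\sim\rho(\cdot\,|\,\mathcal P(X))$. Both points have law $\rho$. Along a universal family, every fixed bounded function $f$ satisfies
$$\mathbb E|f(X)-f(Y)|\to0.\tag{1}$$
This is clear for continuous $f$ and follows in general by approximation in $L_1(\rho)$.

The pair $(X,Y)$ controls $d(\mathcal P)$ from both sides. Every $\pi'\in\Pi_{\mathcal P}$ acts identically at $X$ and $Y$. Hence, for any random $\pi\in\Pi_{\mathcal P}$ independent of $(X,Y)$,
$$d(\mathcal P)\ge\tfrac12\,\mathbb E\min_a\big[\ell_\pi(X,a)+\ell_\pi(Y,a)\big].\tag{2}$$
Conversely, letting $\pi'$ use in each cell the action that is greedy at a random point of that cell gives
$$d(\mathcal P)\le\max_{\pi\in\Pi_{\mathcal P}}\sum_a\mathbb E\,|Q^\pi(X,a)-Q^\pi(Y,a)|.\tag{3}$$

**Definition 2** *The* defect *of $\mathcal P$ under a map $T$ is $\Delta(\mathcal P,T)=\mathbb P\big[\mathcal P(TX)\ne\mathcal P(TY)\big]$.*

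Any probability vector $q$ satisfies $1-\max q_i\le1-\sum q_i^2\le2(1-\max q_i)$. The defect is therefore comparable to the error in predicting the next cell from the current one:
$$\tfrac12\Delta(\mathcal P,T)\le\min_{\tau:\mathcal P\to\mathcal P}\rho\{x:\mathcal P(Tx)\ne\tau(\mathcal P(x))\}\le\Delta(\mathcal P,T).\tag{4}$$

The next two lemmas are proved in Appendix A.

**Lemma 3** *Let $(T_i)$ be a countable collection of nonsingular maps such that $p(\cdot|x,a)\ll\rho+\sum_i\delta_{T_ix}$ for all $x,a$. A universal family with $\Delta(\mathcal P_n,T_i)\to0$ for each $i$ is adapted for every $\gamma$.*

**Lemma 4** *Consider deterministic dynamics with nonsingular maps $T_a$. Suppose that, for $\rho$-almost every $x$, the points $T_ax$ are not all equal. If $(\mathcal P_n)$ is adapted for some $\gamma$, then $\Delta(\mathcal P_n,T_a)\to0$ for every $a$.*

## 4. Counterexample

Lemma 4 uses many rewards. To defeat all partitions in a single MDP, we need one reward that detects the defect.

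Given maps $T_0,T_1$ and $\theta\in(0,1]$, let $\mathcal M(T_0,T_1,\theta)$ have actions $0$, $1$ and $\mathsf w$ (wait), with $T_{\mathsf w}=\mathrm{id}$ and
$$p(\cdot|x,a)=\theta\,\delta_{T_ax}+(1-\theta)\rho,\qquad r(x,a)=-\mathbb I\{a=\mathsf w\}.$$
Say that a pair $(x,y)$ *collides* if, for two different entries $U,U'$ of the list $\mathrm{id},T_0,T_0^2,T_1,T_1^2$, some cell meets both $\{Ux,Uy\}$ and $\{U'x,U'y\}$.

**Lemma 5** *In $\mathcal M(T_0,T_1,\theta)$, every partition satisfies*
$$d(\mathcal P)\ge\frac{(\gamma\theta)^2}{2\cdot3^7}\Big(\max_{a\in\{0,1\}}\Delta(\mathcal P,T_a)-\mathbb P[(X,Y)\text{ collides}]\Big).$$

**Proof** Put $\kappa=\gamma\theta$. For a policy $\pi$, let $t(z)\le\infty$ be the number of moves that $\pi$ makes from $z$ before it first waits, when there are no resets to $\rho$. Set $W(z)=-\kappa^{t(z)}/(1-\kappa)$. The Bellman equation shows that $V^\pi-W$ is constant. Thus $Q^\pi(z,a)=r(z,a)+\kappa W(T_az)$, up to a constant independent of $z$ and $a$.

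By symmetry it suffices to treat $T_0$. Let $x,y$ share a cell, not collide, and satisfy $\mathcal P(T_0x)\ne\mathcal P(T_0y)$. The prescriptions
$$\pi(x)=\pi(T_0x)=\pi(T_1^2y)=\mathsf w,\qquad\pi(T_0y)=\pi(T_0^2y)=0,\qquad\pi(T_1x)=\pi(T_1y)=1$$
are compatible and involve at most seven cells. A uniformly random $\pi\in\Pi_{\mathcal P}$ satisfies them with probability at least $3^{-7}$. In that case
$$t(T_0x)=0,\qquad t(T_1x)\ge1,\qquad t(T_1y)=1,\qquad t(T_0y)\ge2,$$
and waiting is the worst action at both $x$ and $y$. Action 1 is then greedy at $x$ by a margin of at least $\kappa$, and action 0 is greedy at $y$ by a margin of at least $\kappa^2$. The claim follows from (2). ∎

Now let $\mathcal X=SO(3)$, with the Frobenius distance and Haar measure $\rho$. Rotations act by left multiplication. We use the following theorem of Bourgain and Gamburd (2008); see also Benoist and de Saxcé (2016). *If finitely many rotations $R_a$ with algebraic entries generate a dense subgroup, then there is $c_0>0$ such that every $f\in L_2(\rho)$ of mean zero satisfies*
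$$\max_a\|f(R_a\,\cdot)-f\|_2\ge c_0\|f\|_2.\tag{5}$$

**Lemma 6** *For such rotations, every partition of mesh at most $1/2$ has $\max_a\Delta(\mathcal P,R_a)\ge c_0^2/16$.*

**Proof** For $h\in SO(3)$, let $B_h=\{x:\mathcal P(xh)=\mathcal P(x)\}$. The function $h\mapsto\rho(B_h)=\sum_{C\in\mathcal P}\rho(C\cap Ch^{-1})$ is continuous. It equals 1 at the identity and 0 at a half-turn. Since $SO(3)$ is connected, some $h$ has $\rho(B_h)=1/2$.

Let $\tau_a$ be an optimal predictor in (4) for $R_a$. If $x\in B_h$ and $\tau_a$ is correct at both $x$ and $xh$, then $R_ax\in B_h$. By invariance of $\rho$,
$$\rho(B_h\triangle R_a^{-1}B_h)=2\rho(B_h\setminus R_a^{-1}B_h)\le4\Delta(\mathcal P,R_a).$$
Applying (5) to $f=\mathbb I_{B_h}-1/2$ shows that the left side is at least $c_0^2/4$ for some $a$. ∎

**Theorem 7** *Let $R_0,R_1$ be the rotations by $\arccos(3/5)$ about the first two coordinate axes. There is an absolute constant $c>0$ such that, for all $\gamma$ and $\theta$, every partition of $SO(3)$ of mesh at most $1/2$ satisfies*
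$$d(\mathcal P)\ge c\,(\gamma\theta)^2\qquad\text{in }\mathcal M(R_0,R_1,\theta).$$

**Remark (smoothness and coverage).** These transitions are 1-Lipschitz in Wasserstein distance. Total variation in the theorem of LGM therefore cannot be replaced by Wasserstein distance, even if the partitions may depend on the whole MDP. Coverage is not the cause either. For $\theta=1/4$, a state distribution bounded by $3\rho$ remains bounded by $3\rho$ after a step of any policy.

**Remark (scope).** The theorem concerns the inherent greedy error, and hence the guarantees that rely on it. It does not assert that the iterates of DPI are poor. Indeed, a constant policy is optimal in this MDP.

**Proof** *[Theorem 7]* The angle is an irrational multiple of $\pi$, because twice its cosine, $6/5$, is not an algebraic integer. The closed group generated by $R_0,R_1$ thus contains all rotations about two perpendicular axes, so it is $SO(3)$ and Lemma 6 applies.

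The matrices $I,R_0,R_0^2,R_1,R_1^2$ are at pairwise distance at least $\sqrt{8/5}>1$. The distance is invariant under left and right multiplication, so no pair of points in a common cell collides. Lemma 5 gives the result with $c=c_0^2/(32\cdot3^7)$. ∎

## 5. Amenable Dynamics

### 5.1 Construction of Adapted Families

Our partitions come from cutting the dynamics into finite pieces.

**Definition 8** *For finitely many maps $T_i$ and a set $Z$, let $\mathcal R_Z(x)$ be the set of states reachable from $x$, including $x$, when the maps may be applied only at states outside $Z$. The maps are* nearly finite *if, for every $\epsilon>0$, there is a set $Z$ with $\rho(Z)\le\epsilon$ such that every $\mathcal R_Z(x)$ is finite.*

**Lemma 9** *If the maps are nearly finite, then for every $\epsilon>0$ there is a partition whose mesh and defects are all at most $\epsilon$.*

**Proof** Choose $Z$ as in the definition with $\rho(Z)\le\epsilon/4$, and then $L$ with $\rho\{x:|\mathcal R_Z(x)|>L\}\le\epsilon/4$. Let $\mathcal Q$ have mesh at most $\epsilon$. View $\mathcal R_Z(x)$ as a directed graph rooted at $x$. Each vertex $z$ has color $\mathcal Q(z)$ and, if $z\notin Z$, an edge marked $i$ to $T_iz$.

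If the graph has at most $L$ vertices, label $x$ by its isomorphism type. Otherwise label $x$ by $\mathcal Q(x)$. These finitely many Borel labels define a partition refining $\mathcal Q$. When $x\notin Z$ and $|\mathcal R_Z(x)|\le L$, the label of $x$ determines that of each $T_ix$. Now apply (4). ∎

To find the set $Z$ we use the following rounding lemma, proved in Appendix A.

**Lemma 10** *Let $g_1,\dots,g_J$ be injections from $\mathcal X$ into a standard Borel space, and let $\xi_x=\sum_jw_j(x)\delta_{g_jx}$ be probability measures with Borel weights $w_j\ge0$. For every finite measure $\omega$ on $\mathcal X^2$ and every $\eta>0$, there is a finite-to-one Borel map $\phi$ on $\mathcal X$ with*
$$\omega\{(x,y):\phi(x)\ne\phi(y)\}\le2\int\|\xi_x-\xi_y\|_{\rm TV}\,d\omega+\eta.$$

**Definition 11** *The dynamics are* amenable *if there are a finite measure $\nu$ on $\mathcal X$ and a countable amenable group $\Gamma$ of Borel bijections of a standard Borel space containing $\mathcal X$, such that*
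$$p(\cdot|x,a)\ll\nu+\sum_{g\in\Gamma}\delta_{gx}\qquad\text{for all }x,a.$$

**Theorem 12** *For amenable dynamics and any $\rho$, there is a universal family that is adapted for every $\gamma$. If $\Gamma$ is trivial, every universal family is adapted.*

**Remark (densities).** The trivial group covers all MDPs with transition densities, with no continuity of the reward or the densities. It also covers the Lipschitz MDPs of LGM: take $\nu=\sum_{j,a}2^{-j}p(\cdot|x_j,a)$ for a dense sequence $(x_j)$.

**Remark (deterministic systems).** The theorem applies to piecewise affine maps whose matrices are invertible and generate a virtually solvable group. Examples are piecewise rigid motions of the plane and systems $x\mapsto Ax+b_a$ with a common invertible $A$. Constant pieces can be absorbed in $\nu$, so it also applies to all piecewise affine systems on an interval, including the counterexample of LGM.

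**Proof** *[Theorem 12]* Enumerate $\Gamma=\{g_1,g_2,\dots\}$. Let $\lambda$ be the normalized restriction to $\mathcal X$ of $\sum_i2^{-i}(\rho+\nu)\circ g_i^{-1}$. Since $\rho$ is at most a constant multiple of $\lambda$, it suffices to prove the theorem for $\lambda$. Set $T_ix=g_ix$ if $g_ix\in\mathcal X$, and $T_ix=x$ otherwise. These maps are nonsingular for $\lambda$, and $p(\cdot|x,a)\ll\lambda+\sum_i\delta_{T_ix}$. If $\Gamma$ is trivial, Lemma 3 finishes the proof.

In general, fix $n$. For a finite $F\subset\Gamma$, the measures $\xi_x=|F|^{-1}\sum_{g\in F}\delta_{gx}$ satisfy
$$\|\xi_x-\xi_{T_ix}\|_{\rm TV}\le|Fg_i\triangle F|/|F|.$$
By amenability, we can make this arbitrarily small for all $i\le n$. Apply Lemma 10, taking for $\omega$ the sum over $i\le n$ of the laws of $(x,T_ix)$ under $\lambda$. The set
$$Z=\{x:\phi(T_ix)\ne\phi(x)\text{ for some }i\le n\}$$
then has arbitrarily small measure, and $\mathcal R_Z(x)$ lies in the finite set $\phi^{-1}(\phi(x))$. Thus $T_1,\dots,T_n$ are nearly finite. Lemma 9 gives a partition $\mathcal P_n$ whose mesh and first $n$ defects are at most $1/n$, and Lemma 3 applies. ∎

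### 5.2 Consistency of DPI

Theorem 7 of LGM reads as follows for partitions. Suppose that $|\mathcal A|=2$ and that a test distribution $\mu$ satisfies $\mu(P^{\pi^*})^s(P^\pi)^t\le C(s,t)\rho$ for all $\pi,s,t$, where $\pi^*$ is optimal and
$$C_{\mu,\rho}=(1-\gamma)^2\sum_{s,t\ge0}\gamma^{s+t}C(s,t)<\infty.$$
Run DPI for $K$ iterations on a partition with $S$ cells. In each iteration, sample $N\ge S$ states and use one rollout of length $H$ per state and action. With $Q_{\max}=\|r\|_\infty/(1-\gamma)$, and with probability at least $1-\alpha$,
$$\|V^*-V^{\pi_K}\|_{1,\mu}\le\frac{C_{\mu,\rho}}{(1-\gamma)^2}\left[d(\mathcal P)+48Q_{\max}\sqrt{\tfrac2N\big(S\log\tfrac{eN}S+\log\tfrac{32K}\alpha\big)}+2\gamma^HQ_{\max}\right]+2\gamma^KQ_{\max}.$$
Taking $\alpha=n^{-2}$ and using the Borel–Cantelli lemma gives the next result.

**Corollary 13** *Consider a two-action MDP with amenable dynamics and $C_{\mu,\rho}<\infty$. Run DPI on the partitions of Theorem 12 with $H=K=n$ and $N=\max(n,|\mathcal P_n|)^2$, from arbitrary initial policies. Then $\|V^*-V^{\pi_K}\|_{1,\mu}\to0$ almost surely.*

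### 5.3 The Number of Cells

Let $S(\epsilon)$ be the least number of cells in a partition whose mesh and inherent greedy error are both at most $\epsilon$. For Lipschitz MDPs on an interval, the proof of LGM gives $S(\epsilon)=O(1/\epsilon)$. Outside that class, $S(\epsilon)$ can be finite but far larger.

**Proposition 14** *On the circle $\mathbb R/\mathbb Z$ with uniform $\rho$, let $T_0x=2x$ and $T_1x=2x+1/2$. In $\mathcal M(T_0,T_1,1)$, for small $\epsilon$ and positive constants depending only on $\gamma$,*
$$c_1/\epsilon\le\log S(\epsilon)\le c_2\log^2(1/\epsilon)/\epsilon.$$

**Proof** *Lower bound.* Let $\mathcal P$ have mesh and error at most $\epsilon$. A collision forces $UX-U'X$ to lie within $9\epsilon$ of zero. Each such difference is either uniform on the circle or equal to $1/2$, so collisions have probability $O(\epsilon)$. Lemma 5 gives $\Delta(\mathcal P,T_0)=O(\epsilon)$.

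The cells $\mathcal P(X)$ and $\mathcal P(T_0X)$ have the same law, and the two preimages of any point lie in different cells. Writing $\mathsf H$ for entropy, we get
$$\mathsf H\big(\mathcal P(T_0X)\mid\mathcal P(X)\big)=\mathsf H\big(\mathcal P(X)\mid\mathcal P(T_0X)\big)\ge\mathsf H\big(\mathcal P(X)\mid T_0X\big)=\log2.$$
By (4) and Fano's inequality, the left side is at most $o(1)+O(\epsilon)\log|\mathcal P|$ as $\epsilon\to0$.

*Upper bound.* Fix $k\ge1$ and put $J=k^22^k$. Let $j(x)$ be the least $j\ge0$ such that the binary digits of $x$ in positions $k+j+1,\dots,2k+j$ are all zero. Label $x$ by its first $2k+\min(j(x),J)$ digits. This gives at most $2^{2k+J}$ cells and mesh at most $2^{-k}$. Each event $\{j(X)=i\}$ has probability at most $2^{-k}$. By considering disjoint blocks of digits, so does $\{j(X)>J\}$.

Both maps delete the first digit, and $T_1$ also flips the new first digit. They therefore send a cell of index $1\le j\le J$ into a cell of index $j-1$. Hence, for $\pi\in\Pi_{\mathcal P}$, the function $Q^\pi(\cdot,a)$ varies by at most $\gamma^j/(1-\gamma)$ on a cell of index $j\le J$. By (3), $d(\mathcal P)\le6\cdot2^{-k}/(1-\gamma)^2$. Choose the least $k$ that makes this at most $\epsilon$. ∎

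## 6. Exact Characterizations

We now show that near finiteness is also necessary for a large class of Euclidean systems. Let $\mathcal X=[0,1]^m$, and let $\rho$ be Lebesgue measure, written $|\cdot|$. Call deterministic dynamics *integer-affine* if $\mathcal X$ splits into finitely many Borel pieces, on each of which every $T_a$ has the form $x\mapsto Ax+b$, with $A$ a nonsingular integer matrix and $b\in\mathbb R^m$.

**Theorem 15** *Consider integer-affine dynamics such that, for almost every $x$, the points $T_ax$ are not all equal. The following are equivalent:*

*(i) an adapted family exists for some $\gamma$;*

*(ii) one family is adapted for every $\gamma$;*

*(iii) the maps $T_a$ are nearly finite.*

**Remark (finite horizons).** Every finite-horizon deterministic problem has finite reachable sets. The theorem says that, in this class, partitions can remove the inherent greedy error only if the system acquires the same property after being stopped on an arbitrarily small set.

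**Proof** *[Theorem 15]* The maps are nonsingular, so (iii) implies (ii) by Lemmas 9 and 3. Clearly (ii) implies (i). Assume (i) and fix $\eta\in(0,1/10)$. We construct a stopping set of volume $O(\eta)$, with a constant depending only on $m$ and $|\mathcal A|$. The idea is that cell volumes rarely decrease along transitions, and where they stay constant the shape of the cell provides a coordinate system.

**(a) Good cells.** Take a partition $\mathcal P$ in the adapted family. For a cell $C$ of positive volume and an action $a$, let $C_a$ be the most likely cell of $T_aX$ given $X\in C$. Let $g_{C,a}$ be the affine formula for $T_a$ on the piece that has the largest intersection with $C$.

Let $Z_1$ consist of the null cells and of the points $x\in C$ for which, for some $a$, either $T_ax\ne g_{C,a}x$ or $T_ax\notin C_a$. By Lemma 4, by (4), and by (1) applied to the indicators of the pieces, we may choose $\mathcal P$ so that $|Z_1|\le\eta^3$.

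Call $C$ *good* if $|C|>0$ and $|C\cap Z_1|\le\eta^2|C|$. The other cells have total volume at most $\eta$. For good $C$, write $g=g_{C,a}$ as $x\mapsto Ax+b$. Then
$$|C_a|\ge|gC\cap C_a|\ge(1-\eta^2)\,|\det A|\,|C|\ge(1-\eta^2)|C|.\tag{6}$$

**(b) Levels.** Give each cell of positive volume the level $L(C)=\lfloor\eta^{-1}\log|C|+u\rfloor$. If $u$ is uniform on $[0,1]$ and $C$ is good, then by (6) the descent $L(C_a)<L(C)$ has probability at most $2\eta$. Fix $u$ so that the good cells with a descent under some action have total volume at most $2|\mathcal A|\eta$.

Call $(C,a)$ a *level pair* if $C$ is good and $L(C_a)=L(C)$. For such a pair $|C_a|\le e^\eta|C|$. Then (6) gives $|\det A|<2$, so $A\in GL_m(\mathbb Z)$. It also gives
$$\|\mathrm{Unif}(gC)-\mathrm{Unif}(C_a)\|_{\rm TV}=1-\frac{|gC\cap C_a|}{\max(|gC|,|C_a|)}\le1-(1-\eta^2)e^{-\eta}\le2\eta.\tag{7}$$

**(c) Coordinates from shapes.** The subgroup $GL_m(\mathbb Z)$ is discrete in $GL_m(\mathbb R)$, so it has a Borel fundamental domain. Equivalently, there is a Borel map $\sigma:GL_m(\mathbb R)\to GL_m(\mathbb Z)$ with $\sigma(AM)=A\sigma(M)$ for all $A\in GL_m(\mathbb Z)$.

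Draw $X_0,\dots,X_m$ independently and uniformly from a cell $C$ of positive volume. The matrix $M$ with columns $X_i-X_0$, $1\le i\le m$, is almost surely invertible. Let $\zeta_C$ be the law of $\sigma(M)$. Applying $g$ to the points replaces $M$ by $AM$. For a level pair, (7) therefore gives $\|A\zeta_C-\zeta_{C_a}\|_{\rm TV}\le2(m+1)\eta$. After replacing each $\zeta_C$ by a finitely supported law within distance $\eta$, we have
$$\|A\zeta_C-\zeta_{C_a}\|_{\rm TV}\le(2m+4)\eta.\tag{8}$$
For null cells put $\zeta_C=\delta_I$.

**(d) Rounding.** List as $v_1,\dots,v_k$ the vectors $h^{-1}A^{-1}b$, over all level pairs $(C,a)$ and all $h$ in the support of $\zeta_C$. Let $t=\sum_jn_jv_j$, with the $n_j$ independent and uniform on $\{1,\dots,\lceil1/\eta\rceil\}$. Adding any $v_j$ changes the law of $t$ by at most $\eta$ in total variation.

Let $\xi_x$ be the law of $h^{-1}x+t$, where $h\sim\zeta_{\mathcal P(x)}$ is independent of $t$. These measures have the form required by Lemma 10. If $(C,a)$ is a level pair and $x\in C\setminus Z_1$, then $T_ax\in C_a$ and
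$$(Ah)^{-1}T_ax+t=h^{-1}x+(t+h^{-1}A^{-1}b).$$
Together with (8), this gives $\|\xi_x-\xi_{T_ax}\|_{\rm TV}\le(2m+5)\eta$. Apply Lemma 10, taking for $\omega$ the sum over level pairs of the image of Lebesgue measure on $C\setminus Z_1$ under $x\mapsto(x,T_ax)$. We obtain a finite-to-one map $\phi$ such that the set $Z_2$ of points at which one of these transitions changes $\phi$ has volume $O(\eta)$.

**(e) The stopping set.** Let $Z$ be the union of $Z_1$, $Z_2$, the cells that are not good, and the cells with a descent. Then $|Z|=O(\eta)$. Every transition from outside $Z$ either raises the level or preserves both the level and $\phi$. A state therefore reaches only finitely many states of its own level, and each of these has finitely many successors. There are finitely many levels, so downward induction on the level shows that every $\mathcal R_Z(x)$ is finite. ∎

**Corollary 16** *Let $T_ax=A_ax+b_a\bmod1$ with $A_a\in GL_m(\mathbb Z)$, and suppose that these maps are not all equal. Assume that each action can be undone by a fixed finite sequence of actions. Then an adapted family exists if and only if the matrices $A_a$ generate a virtually solvable group.*

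**Remark (two periodic actions).** The matrices $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&-1\\1&1\end{smallmatrix}\right)$ have orders 4 and 6 and generate $SL_2(\mathbb Z)$. Each action alone admits arbitrarily fine partitions of defect zero, but the two together admit no adapted family.

**Remark (clocks).** Reversibility cannot be dropped. Append a coordinate that every action advances by the same irrational number modulo 1. This coordinate enters $[0,\epsilon]$ within a bounded time, so the enlarged system is nearly finite whatever the matrices are.

**Proof** *[Corollary 16]* Identify the cube with the torus, up to a null set, and let $\Gamma$ be the group generated by the $T_a$. It is an extension of the matrix group by a group of translations. If the matrix group is virtually solvable, so is $\Gamma$, and Theorem 12 applies.

Conversely, suppose that an adapted family exists. By Theorem 15 there is a stopping set $Z$ with $|Z|\le\epsilon$ and finite reachable sets. Mutual reachability is then an equivalence relation with finite classes $[x]$. Each action begins a sequence of actions that composes to the identity. Let $k$ bound the lengths of these sequences. The maps preserve volume, so $[T_ax]=[x]$ outside a set of volume $k\epsilon$.

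A nonidentity affine map of the torus fixes only a null set. Hence $F_x=\{g\in\Gamma:gx\in[x]\}$ is finite and nonempty for almost every $x$. Moreover, $F_{T_ax}T_a=F_x$ whenever $[T_ax]=[x]$. The measure $\xi=\int\mathrm{Unif}(F_x)\,dx$ therefore satisfies $\|\xi T_a-\xi\|_{\rm TV}\le k\epsilon$ for every $a$. Since $\epsilon$ is arbitrary, $\Gamma$ is amenable. So is its quotient, the matrix group, which is then virtually solvable by Tits' theorem. ∎

Rotations obey a similar dichotomy, which needs no reversibility.

**Corollary 17** *Let $T_ax=R_ax$ on $SO(3)$ with Haar measure, where the rotations $R_a$ have algebraic entries and are not all equal. An adapted family exists if and only if the $R_a$ do not generate a dense subgroup.*

**Proof** In the dense case, combine Lemmas 4 and 6. A proper closed subgroup of $SO(3)$ is finite or contains a circle group of index at most two. In the remaining case the generated group is therefore amenable, and Theorem 12 applies. ∎

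## 7. Conclusions

A persistent inherent greedy error can have two causes. It may come from a poor choice of partitions, as in the counterexample of LGM and in every MDP with amenable dynamics. It may also be forced by the way the actions compose, in which case no universal family removes it. Continuity does not separate the two cases: discontinuous piecewise affine maps of an interval fall in the first, while two rotations of a rigid body can fall in the second.

Two questions remain open.

- *Smooth dynamics.* Does Theorem 15 extend to all piecewise smooth volume-preserving systems? Step (c) of the proof uses the discreteness of the matrix group, and for rotations we relied on a spectral gap instead.
- *Actual performance.* Is there a single MDP with bounded concentrability on which DPI, from worst-case initial policies, is inconsistent for every universal family? With two actions, Corollary 13 shows that its dynamics cannot be amenable.

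## Appendix A. Proofs

**Proof** *[Lemma 3]* Call a uniformly bounded sequence $(f_n)$ *flat* if $\mathbb E|f_n(X)-f_n(Y)|\to0$, where $(X,Y)$ is drawn using $\mathcal P_n$. Sequences in which $f_n$ is constant on the cells of $\mathcal P_n$ are flat. By (1), so are sequences that do not depend on $n$. Flatness is preserved by sums, by products, and by $L_1(\rho)$ approximation that is uniform in $n$.

Let $(f_n)$ be flat, and let $\bar f_n$ be its cell averages, so that $\|f_n-\bar f_n\|_1\to0$. Boundedness and nonsingularity give $\|(f_n-\bar f_n)\circ T_i\|_1\to0$. Hence
$$\mathbb E|f_n(T_iX)-f_n(T_iY)|\le2\|(f_n-\bar f_n)\circ T_i\|_1+2\|f_n\|_\infty\Delta(\mathcal P_n,T_i)\to0,$$
and $(f_n\circ T_i)$ is flat.

The measure $\rho(dx)p(dy|x,a)$ has an integrable density $k$ with respect to $\rho(dx)\big[\rho+\sum_i2^{-i}\delta_{T_ix}\big](dy)$. Thus, almost everywhere,
$$P_af_n(x)=\int k(x,y)f_n(y)\rho(dy)+\sum_iw_i(x)f_n(T_ix),\qquad\sum_i\|w_i\|_1\le1,$$
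where $w_i(x)=2^{-i}k(x,T_ix)$. Approximate $k$ in $L_1(\rho\otimes\rho)$ by a finite sum of products $u(x)v(y)$ of bounded functions. Truncate the sum over $i$, and approximate the remaining $w_i$ by bounded functions. The resulting sequences are flat and approximate $P_af_n$ uniformly in $n$. So $(P_af_n)$ is flat.

Now take any $\pi_n\in\Pi_{\mathcal P_n}$. The rewards $r^{\pi_n}=\sum_a\mathbb I\{\pi_n=a\}\,r(\cdot,a)$ form a flat sequence, and the operators $P^{\pi_n}=\sum_a\mathbb I\{\pi_n=a\}P_a$ preserve flatness. Therefore $V^{\pi_n}=\sum_t\gamma^t(P^{\pi_n})^tr^{\pi_n}$ and $Q^{\pi_n}(\cdot,a)$ are flat. Choosing $\pi_n$ to attain the maximum in (3) proves the lemma. ∎

**Proof** *[Lemma 4]* Fix $a$. Put $s=\gamma(1-\gamma)/2$, and choose $H$ with $\gamma^H/(1-\gamma)\le s/2$. Take an action $b\ne a$ and concentric open balls $W\subset W'$ of radii $q$ and $2q$, with $q$ rational and the center in a fixed countable dense set. Let $U$ be the set of $x$ such that

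- $T_ax\in W$, while $x$ and $T_bx$ lie outside $W'$;
- no point of $W'$ other than $T_ax$ is reachable from $x$ in at most $H$ steps.

Only finitely many states are reachable from $x$ in $H$ steps. So these countably many sets $U$, together with $U_0=\{x:T_ax=x\}$, cover almost all of $\mathcal X$. Pairs in $U_0$ contribute nothing to the defect. By (1), the probability that $X$ lies in one of these sets and $Y$ does not lie in it tends to zero. It therefore suffices to show, for each $U$, that
$$e_n:=\mathbb P\big[X,Y\in U,\ \mathcal P_n(T_aX)\ne\mathcal P_n(T_aY)\big]\to0.$$

Let action $a$ have reward $1$ on $W'$ and $-s$ elsewhere. Let $b$ have reward $0$, and all other actions reward $-2/(1-\gamma)$. For large $n$, every cell meeting $W$ lies in $W'$. Let $\pi$ choose $a$ or $b$ on these cells by independent fair coins, and choose $b$ elsewhere. Then $\pi$ collects only rewards in $\{0,1\}$, and collects $0$ outside $W'$. In particular $Q^\pi(\cdot,b)\ge0$, while actions other than $a$ and $b$ have value at most $-1$.

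Let $x\in U$ and $z=T_ax$. If $\pi(z)=b$, then $\pi$ collects nothing in its first $H$ steps from $z$. Thus $V^\pi(z)\le s/2$ and $Q^\pi(x,a)\le-s/2$.

If $\pi(z)=a$, then $V^\pi(z)\ge1$. Starting from $T_bx\ne z$, the policy either collects nothing for $H$ steps or collects nothing before reaching $z$. Hence $V^\pi(T_bx)\le\max\{s/2,\gamma V^\pi(z)\}=\gamma V^\pi(z)$, and
$$Q^\pi(x,a)-Q^\pi(x,b)\ge-s+\gamma(1-\gamma)=s.$$

In both cases $\pi(T_ax)$ is greedy at $x$ by a margin of at least $s/2$. On the event defining $e_n$, the actions $\pi(T_aX)$ and $\pi(T_aY)$ differ with probability $1/2$. So (2) gives $d(\mathcal P_n)\ge s\,e_n/8$. The reward does not depend on $n$ and the family is adapted, hence $e_n\to0$. ∎

**Proof** *[Lemma 10]* A standard Borel space has a refining sequence of finite partitions that separates points. Choose one so fine that, outside a set of pairs $(x,y)$ of $\omega$-measure $\eta$, distinct points among the $g_jx$ and $g_jy$ lie in distinct cells.

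Attach independent standard exponential variables to the cells, and let $E(z)$ be the variable of the cell containing $z$. Let $\phi(x)$ minimize $E(z)/\xi_x(z)$ over the support of $\xi_x$, with ties broken by the index $j$. This map is Borel and at most $J$-to-one.

Consider a separated pair. Put $u=\max(\xi_x,\xi_y)$, $v=\min(\xi_x,\xi_y)$ and $\beta=\|\xi_x-\xi_y\|_{\rm TV}$. If $v(z)>0$ and $E(z)/v(z)<E(z')/u(z')$ for every other $z'$ in the support of $u$, then $\phi(x)=\phi(y)=z$. This event has probability at least $v(z)/\sum_{z'}u(z')$. Summing over $z$,
$$\mathbb P[\phi(x)=\phi(y)]\ge\frac{1-\beta}{1+\beta}\ge1-2\beta.$$
Integrate against $\omega$, and fix a realization of the exponential variables that does at least as well as the average. ∎

## References

Y. Benoist and N. de Saxcé. A spectral gap theorem in simple Lie groups. *Inventiones Mathematicae*, 205, 2016.

J. Bourgain and A. Gamburd. On the spectral gap for finitely-generated subgroups of SU(2). *Inventiones Mathematicae*, 171, 2008.

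J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. In *International Conference on Machine Learning*, 2019.

A. Connes, J. Feldman, and B. Weiss. An amenable equivalence relation is generated by a single transformation. *Ergodic Theory and Dynamical Systems*, 1, 1981.

I. Epstein and T. Tsankov. Modular actions and amenable representations. *Transactions of the American Mathematical Society*, 362, 2010.

A. Fern, S. Yoon, and R. Givan. Approximate policy iteration with a policy language bias: Solving relational Markov decision processes. *Journal of Artificial Intelligence Research*, 25, 2006.

R. Givan, T. Dean, and M. Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147, 2003.

G. Hjorth. A converse to Dye's theorem. *Transactions of the American Mathematical Society*, 357, 2005.

A. Ioana. Orbit equivalence and Borel reducibility rigidity for profinite actions with spectral gap. arXiv:1309.3026, 2013.

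A. D. Kara, N. Saldi, and S. Yüksel. Q-learning for MDPs with general spaces: Convergence and near optimality via quantization under weak continuity. *Journal of Machine Learning Research*, 24, 2023.

A. S. Kechris. Unitary representations and modular actions. *Journal of Mathematical Sciences*, 140, 2007.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM*, 49, 2002.

A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

M. Lagoudakis and R. Parr. Reinforcement learning as classification: Leveraging modern classifiers. In *International Conference on Machine Learning*, 2003.

A. Lazaric, M. Ghavamzadeh, and R. Munos. Analysis of classification-based policy iteration algorithms. *Journal of Machine Learning Research*, 17, 2016.

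D. Ornstein and B. Weiss. Ergodic theory of amenable group actions. I: The Rohlin lemma. *Bulletin of the American Mathematical Society*, 2, 1980.

B. Scherrer. Approximate policy iteration schemes: A comparison. In *International Conference on Machine Learning*, 2014.

U. Sherman, T. Koren, and Y. Mansour. Convergence of policy mirror descent beyond compatible function approximation. arXiv:2502.11033, 2025.

J. Tits. Free subgroups in linear groups. *Journal of Algebra*, 20, 1972.
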